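# Measuring Concentration of Log-Concave Distributions to Any Accuracy in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration function of a data distribution determines its intrinsic robustness to adversarial perturbations. Prescott et al. (2021) estimate it by searching over half spaces. This is exact for Gaussians, but in general it leaves an error that no amount of data removes. We show that for every log-concave distribution on $\mathbb R^n$, the true concentration function, taken over all sets, can be estimated to accuracy $\delta$ from $\exp(\mathrm{poly}(\log n,1/\delta))$ samples, simultaneously in all norms. For well-conditioned strongly log-concave distributions and any given norm, $n^{\mathrm{poly}(1/\delta)}$ samples suffice. A bound of this form is necessary, and mixtures of two log-concave distributions already require $\exp(n^c)$ samples. The main tool is a Brascamp–Lieb inequality with a gradient constraint. It implies, with a sharp constant, that every Lipschitz function of a log-concave vector is close to an equally Lipschitz function of a noisy copy of that vector. We also obtain a quasi-polynomial sample bound for learning an optimally robust classifier in any norm, with log-concave inputs and arbitrary labels.

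## 1 Introduction

If every set of measure $\alpha$ grows quickly under small perturbations, then every classifier with error $\alpha$ has many adversarial examples (Gilmer et al., 2018; Mahloujifar et al., 2019a). To find out whether this happens for a given distribution, one has to measure its concentration from samples.

Mahloujifar et al. (2019b) do so using unions of hyperrectangles or balls. Their estimator is consistent, but comes with no rate of convergence to the true value. Prescott et al. (2021) use half spaces, which need only $O(n\log n)$ samples at fixed accuracy. However, their estimator converges to the value of the best half space, and they observe that this may differ from the true value for non-Gaussian data. They describe a tradeoff: richer families of sets reduce the *modeling error* and increase the *estimation error*. This leaves open whether both errors can be made small in high dimension.

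We show that they can for every log-concave distribution. Our results concern sample complexity. We make no claim of computational efficiency.

**Contributions.** We extend the Brascamp–Lieb inequality from approximation by constants to approximation by Lipschitz functions of an arbitrary norm (Theorem 3.1). Consequently, Gaussian noise disturbs the Lipschitz functions of a log-concave vector no more than it can disturb a linear function (Theorem 3.2). We use this to measure concentration with quasi-polynomially many samples for all log-concave distributions (Theorem 4.5), and with polynomially many in the strongly log-concave case (Theorem 4.6). Lower bounds show that the exponent must grow polynomially in $1/\delta$, and that the results fail for mixtures (Theorem 5.1). Finally, we learn a classifier whose adversarial risk is within $\delta$ of the best among all classifiers, at the same radius (Theorem 6.1).

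**Related Work.** The recently proved Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026) implies that, for log-concave measures and fixed $\alpha$, half spaces give the scale of concentration up to a constant factor. A constant factor in the radius still allows a constant error in the risk (Remark 2.2). Estimating the density itself would remove this error, but the known sample bounds are exponential in $n$ (Diakonikolas et al., 2017). To our knowledge, no subexponential bound was known for our problem.

Bizeul & Klartag (2025; 2026) study polynomial approximation and regression of Euclidean Lipschitz functions, and we use their approximation theorem. Lange & Vasilyan (2025) learn half spaces robustly under subgaussian log-concave marginals. Lange et al. (2026a) give algorithms for agnostic robust learning under Gaussian and isotropic strongly log-concave marginals. Lange et al. (2026b) properly learn Lipschitz functions in Gaussian space, using polynomials whose gradient norm exceeds one only slightly. Theorem 4.6 uses a similar test, and Theorem 3.1 makes that test valid in every norm. These algorithmic works bound running time, which we do not.

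The proof of Theorem 3.1 combines Hörmander's $L^2$ method with the nonlinear Bochner formula of Finsler geometry (Ohta & Sturm, 2014). Our auxiliary density estimate uses the transport map of Kim & Milman (2012), and the idea of Mikulincer & Shenfeld (2024) that such maps are nearly Lipschitz on average. Transport duality was applied to adversarial risk by Bhagoji et al. (2019).

**Notation.** Throughout, $n\ge2$ and $0<\delta<1/2$, and $c,C$ are positive universal constants. Log-concave distributions are assumed to have densities. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{L^2}$ for norms of functions, and $\|\cdot\|$ for the perturbation norm. Its dual ball is
$$\mathcal C=\{w:\langle w,z\rangle\le\|z\|\text{ for all }z\}.$$
The class $\mathrm{Lip}$ consists of the $1$-Lipschitz functions for $\|\cdot\|$, equivalently those with weak gradient in $\mathcal C$ almost everywhere. For a covariance matrix $\Gamma$, put
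$$\sigma(\Gamma)=\max_{w\in\mathcal C}\sqrt{w^\top\Gamma w}.$$
The data vector $X\sim\mu$ has covariance $\Sigma$, and $\sigma=\sigma(\Sigma)$. For $\ell_\infty$, this is the largest standard deviation of a coordinate. The standard Gaussian measure is $\gamma_n$, the vectors $G,G'$ are independent standard Gaussians, and $\Phi$ is the normal distribution function.

## 2 Preliminaries

Let $E_\epsilon$ be the set of points within distance $\epsilon>0$ of some point of $E$. The concentration function is
$$h(\alpha,\epsilon)=\inf\{\mu(E_\epsilon): E\text{ Borel},\ \mu(E)\ge\alpha\}.$$
We use the convention $\inf\emptyset=1$. The intrinsic robustness of classifiers with risk at least $\alpha$ equals $1-h(\alpha,\epsilon)$ (Mahloujifar et al., 2019a).

**Definition 2.1 (Accurate Estimate).** A function $\hat h$ is *$\delta$-accurate* if for all $\alpha\in(0,1)$ and $\epsilon>0$,
$$h(\alpha-\delta,\epsilon)-\delta\le\hat h(\alpha,\epsilon)\le h(\alpha+\delta,\epsilon)+\delta .$$

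This is the form of the generalization bound of Prescott et al. (2021), with all sets in place of half spaces.

**Remark 2.2.** Half spaces are not accurate in this sense. Take the uniform distribution on $[0,1]^n$, the $\ell_\infty$-norm and $\epsilon=1/2$. The expansion of a half space of positive measure is a half space containing the center of the cube, so it has measure at least $0.5$. The set $\{x_1,x_2\le0.1\}$ has measure $0.01$, and its expansion has measure $0.36$.

We will work with the equivalent formula
$$h(\alpha,\epsilon)=\inf\{\Pr[F(X)\le\epsilon]:F\in\mathrm{Lip},\ \Pr[F(X)\le0]\ge\alpha\}.\tag{1}$$
For one direction take $E=\{F\le0\}$. For the other take $F=\mathrm{dist}(\cdot,E)$, whose positive level sets are Lebesgue null.

## 3 Generalizing the Brascamp–Lieb Inequality

Formula (1) involves functions that are exactly Lipschitz, whereas samples can only show that a gradient is close to $\mathcal C$ on average. The first theorem passes from the approximate constraint to the exact one.

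**Theorem 3.1 (Constrained Brascamp–Lieb Inequality).** *Let $\rho=e^{-V}$ be a probability density on $\mathbb R^n$ with $V$ smooth and convex, and let $\|\cdot\|$ be any seminorm. Let $u$ be smooth with $u,|\nabla u|\in L^2(\rho)$. Suppose that a nonnegative $a\in L^2(\rho)$ satisfies*
$$\langle\nabla u(y),z\rangle\le\|z\|+a(y)\sqrt{z^\top\nabla^2V(y)z}\qquad\text{for all }y,z.\tag{2}$$
*Then there is $F\in\mathrm{Lip}$ with $\|u-F\|_{L^2(\rho)}\le\|a\|_{L^2(\rho)}$.*

For the zero seminorm, $F$ is constant and this is the variance inequality of Brascamp & Lieb (1976).

**Theorem 3.2 (Lipschitz Denoising).** *Let $X$ be log-concave, let $Z\sim\mathcal N(0,\Gamma)$ be independent of $X$ with $\Gamma\succ0$, and let $\|\cdot\|$ be any norm. For every $F\in\mathrm{Lip}$ there is $\tilde F\in\mathrm{Lip}$ such that*
$$\mathbb E\big(F(X)-\tilde F(X+Z)\big)^2\le\sigma(\Gamma)^2.\tag{3}$$
*Conversely, for every $\tilde F\in\mathrm{Lip}$, the function $F=\mathbb E\tilde F(\cdot+Z)$ lies in $\mathrm{Lip}$ and satisfies (3).*

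**Remark 3.3.** The constant in (3) is sharp: take $n=1$, $F(x)=x$, and $X$ Gaussian with variance tending to infinity. The choice $\tilde F=F$ gives only the bound $\mathbb E\|Z\|^2$, which can be $n$ times larger. The conditional expectation of $F(X)$ given $X+Z$ has small error, but in a general norm it need not be $1$-Lipschitz. Theorem 3.1 repairs it, and the two errors add up to at most $\sigma(\Gamma)^2$. Both proofs are in Appendix A.

## 4 Empirically Measuring Concentration using Lipschitz Functions

By (1), it suffices to approximate the set of distributions of $F(X)$ for $F\in\mathrm{Lip}$.

**Definition 4.1 (Model).** Distribution functions $q,q'$ on $\mathbb R$ are *$(s,\delta)$-close* if $q(t)\le q'(t+s)+\delta$ and $q'(t)\le q(t+s)+\delta$ for all $t$. A family $\mathcal Q$ is an *$(s,\delta)$-model* of $\mu$ if each $q\in\mathcal Q$ is $(s,\delta)$-close to the law of some $F(X)$ with $F\in\mathrm{Lip}$, and each such law is $(s,\delta)$-close to some $q\in\mathcal Q$.

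A model determines $h$ up to a small change in $\epsilon$. Log-concavity lets us exchange this for a small change in measure.

**Lemma 4.2 (Widening a Gap).** *Let $\mu$ be log-concave, and let $A,B$ be measurable sets at distance at least $\epsilon$. One can delete total measure at most $\delta$ from $A$ and $B$ so that all remaining pairs are at distance greater than $(1+\delta^2/250)\epsilon$.*

**Lemma 4.3.** *Let $\mathcal Q$ be an $(s,\delta/2)$-model of a log-concave $\mu$, with $s\le\delta^3\sigma/8000$. Then*
$$\hat h(\alpha,\epsilon)=\inf\{q(\epsilon+s):q\in\mathcal Q,\ q(-s)\ge\alpha\}$$
*is $\delta$-accurate.*

By Theorem 3.2, we may build the model from a noisy version of $X$, at a noise level that does not depend on $n$. The next lemma estimates that noisy distribution. It includes a label for later use.

**Lemma 4.4.** *Let $0<r<1/2$ and $L=\log(n/(r\delta))$. Let $X$ be log-concave and let $b\in\{\pm1\}$ be any label. From $\exp(CL^5/r)$ samples of $(X,b)$ one can produce a matrix $\Gamma$ and a distribution $\hat p$ such that, with probability at least $0.9$, we have $0\prec\Gamma\preceq4r\Sigma$ and $\hat p$ is within total variation distance $\delta$ of the law of $(X+Z,b)$. Here $Z\sim\mathcal N(0,\Gamma)$ is independent of $(X,b)$.*

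**Theorem 4.5 (Log-Concave Distributions).** *There is an estimator that takes*
$$m=\exp\big(C\delta^{-7}\log^5(n/\delta)\big)$$
*samples from an arbitrary log-concave distribution on $\mathbb R^n$ and, with probability at least $0.9$, is $\delta$-accurate for all norms simultaneously.*

For strongly log-concave data we can avoid density estimation. A half space is a sublevel set of a degree-one polynomial with gradient in $\mathcal C$. We search instead over polynomials of bounded degree whose gradient is close to $\mathcal C$ on the sample.

**Theorem 4.6 (Strongly Log-Concave Distributions).** *Fix a norm, a matrix $\Sigma_0\succ0$ and $K\ge1$. Suppose that $\mu$ has density $e^{-V}$, where $V(x)-\frac12x^\top\Sigma_0^{-1}x$ is convex, and that $\sigma(\Sigma_0)\le K\sigma$. There is an estimator that takes*
$$m=n^{CK^4\delta^{-14}}$$
*samples and is $\delta$-accurate with probability at least $0.9$.*

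The lemmas are proved in Appendix B and the theorems in Appendix C. We have not optimized the exponents.

## 5 Error Analysis

In Theorem 4.6, the degree needed to bring the modeling error below $\delta$ depends only on $K$ and $\delta$. The estimation error is then controlled by polynomially many samples. The next theorem, proved in Appendix D, shows that no estimator avoids this tradeoff.

**Theorem 5.1 (Lower Bounds).** *Consider estimators that are $\delta$-accurate for the $\ell_2$-norm with probability at least $0.9$. Let $\mathcal S$ be the class of densities $e^{-V}$ on $\mathbb R^n$ with $\frac12I\preceq\nabla^2V\preceq2I$.*

*(a) If $n^{-3}\le\delta\le c$, an estimator for $\mathcal S$ needs at least $n^{c\delta^{-1/6}}$ samples.*

*(b) If $\delta=0.1$ and $n\ge C$, an estimator for equal mixtures of two members of $\mathcal S$ needs at least $\exp(cn^{1/8})$ samples.*

Theorem 4.6 applies to $\mathcal S$ with $K=2$. In the range of (a), the optimal sample size for $\mathcal S$ is therefore $n^{(1/\delta)^{\Theta(1)}}$. Part (b) shows that assuming log-concavity of each class separately is not enough.

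## 6 Learning an Optimally Robust Classifier

A concentration estimate concerns the existence of robust classifiers. Our tools also allow us to learn one. For a labeled example $(X,b)$ and a Borel classifier $f:\mathbb R^n\to\{\pm1\}$, we use the label-based adversarial risk
$$R_\epsilon(f)=\Pr[\exists x':\ \|x'-X\|\le\epsilon,\ f(x')\ne b].$$

**Theorem 6.1.** *Fix a norm, $\epsilon>0$ and $U\ge1$. Suppose that $X$ is log-concave with $\sigma\le U\epsilon$, and let the label be arbitrary. From $\exp(CU^2\delta^{-5}\log^5(nU/\delta))$ samples one can learn a classifier $\hat f$ such that, with probability at least $0.9$,*
$$R_\epsilon(\hat f)\le\inf_fR_\epsilon(f)+\delta .$$

The classifier is the sign of a $1$-Lipschitz function, whose value certifies the robustness of each prediction. The proof is in Appendix C.3.

## 7 Conclusion

For log-concave data, intrinsic robustness can be bounded from both sides, to any fixed accuracy and in any norm, with quasi-polynomially many samples. We do not know whether polynomially many suffice for all log-concave distributions, or whether the estimators can be made efficient. Image distributions need not be log-concave, and Theorem 5.1(b) shows that two-sided estimates for multimodal data require further assumptions.

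## References

- A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- P. Bizeul, B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.
- P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- J. Bourgain. On the distribution of polynomials on high dimensional convex sets. GAFA Seminar, 1991.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. 2001.
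- I. Diakonikolas, D. Kane, A. Stewart. Learning multivariate log-concave distributions. COLT, 2017.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inven. Anal., 2023.
- B. Klartag, J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. GAFA, 2022.
- O. Ladyzhenskaya, N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. 1968.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I and II. arXiv:2611.27852 (2026a) and arXiv:2611.27700 (2026b).
- J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019a.
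- S. Mahloujifar, X. Zhang, M. Mahmoody, D. Evans. Empirically measuring concentration. NeurIPS, 2019b.
- D. Mikulincer, Y. Shenfeld. The Brownian transport map. Probab. Theory Related Fields, 2024.
- S. Ohta. Finsler interpolation inequalities. Calc. Var. PDE, 2009.
- S. Ohta, K.-T. Sturm. Bochner–Weitzenböck formula and Li–Yau estimates on Finsler manifolds. Adv. Math., 2014.
- J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. ICLR, 2021.
- V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
- C. Villani. *Optimal Transport: Old and New*. 2009.

## A Proofs of Main Results in Section 3

### A.1 Proof of Theorem 3.1

*Proof sketch.* We project $u$ onto $\mathrm{Lip}$, with the constraint replaced by a penalty. The residual is the divergence of a vector field whose Jacobian is a positive definite matrix times a symmetric one. Bochner's formula then bounds the curvature of $V$ along this field by the residual.

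*Complete proof.* Fix $\eta\in(0,1)$. Let $N$ be the convolution of $\|\cdot\|$ with an even, smooth probability density compactly supported in $\{\|z\|\le\eta\}$. Then $N$ is even, smooth and convex, with bounded Hessian, and
$$\nabla N\in\mathcal C,\qquad N\ge\|\cdot\|,\qquad N(0)\le\eta .$$
Let $H$ be the Legendre transform of $N+\frac\eta2|\cdot|^2$. It is smooth, $\nabla H(0)=0$, and $\Lambda^{-1}I\preceq\nabla^2H\preceq\eta^{-1}I$ for some finite $\Lambda$.

Let $\mathcal W$ be the Hilbert space of functions with $F,|\nabla F|\in L^2(\rho)$. The functional
$$\int\Big(H(\nabla F)+\tfrac12(F-u)^2\Big)d\rho$$
is continuous, convex and coercive on $\mathcal W$, so it has a minimizer $F_\eta$. Its Euler–Lagrange equation is uniformly elliptic with smooth data, so $F_\eta$ is smooth by interior regularity (Ladyzhenskaya & Ural'tseva, 1968). Put $v=\nabla H(\nabla F_\eta)\in L^2(\rho)$ and $g=u-F_\eta$. The equation reads
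$$\int\langle v,\nabla\varphi\rangle\,d\rho=\int g\varphi\,d\rho\qquad(\varphi\in\mathcal W).\tag{4}$$
In particular $D^*v=g$, where $D^*v=\langle\nabla V,v\rangle-\operatorname{div}v$.

For a smooth compactly supported field $w$, two integrations by parts give
$$\int(D^*w)^2d\rho=\int\Big(\operatorname{Tr}\big[(\nabla w)^2\big]+w^\top\nabla^2V\,w\Big)d\rho .\tag{5}$$
We have $\nabla v=AB$, where $A=\nabla^2H(\nabla F_\eta)$ and $B=\nabla^2F_\eta$. Hence
$$\operatorname{Tr}[(\nabla v)^2]=|A^{1/2}BA^{1/2}|^2\ge(\eta/\Lambda)|\nabla v|^2 .$$
For $w=\chi v$, with a smooth cutoff $0\le\chi\le1$, it follows that
$$\operatorname{Tr}[(\nabla w)^2]\ge\frac\eta\Lambda\chi^2|\nabla v|^2-2\chi|\nabla v||\nabla\chi||v|\ge-\frac\Lambda\eta|\nabla\chi|^2|v|^2 .$$
Also $D^*w=\chi g-\langle\nabla\chi,v\rangle$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ in (5), we obtain
$$\int v^\top\nabla^2V\,v\,d\rho\le\|g\|_{L^2}^2 .\tag{6}$$

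By Legendre duality, $\nabla F_\eta=\nabla N(v)+\eta v$. Convexity of $N$ then gives
$$\langle v,\nabla F_\eta\rangle\ge N(v)-N(0)+\eta|v|^2\ge\|v\|-\eta+\eta|v|^2 .$$
Take $\varphi=g$ in (4), and apply (2) with $z=v$. The terms $\|v\|$ cancel. By Cauchy–Schwarz and (6),
$$\|g\|_{L^2}^2+\eta\int|v|^2d\rho\le\eta+\|a\|_{L^2}\|g\|_{L^2}.$$
As $\eta\to0$, this shows that $\limsup\|g\|_{L^2}\le\|a\|_{L^2}$ and that $\eta v\to0$ in $L^2(\rho)$. Thus $F_\eta$ is bounded in $\mathcal W$, and a subsequence converges weakly to some $F$ with $\|u-F\|_{L^2}\le\|a\|_{L^2}$.

The $\mathcal C$-valued fields form a closed convex subset of $L^2(\rho)$, which is therefore weakly closed. Hence $\nabla F\in\mathcal C$ almost everywhere. ∎

### A.2 Proof of Theorem 3.2

After a linear change of variables, applied also to the norm, we may assume $\Gamma=I$. Then every $F\in\mathrm{Lip}$ has $|\nabla F|\le\sigma(\Gamma)$. The converse statement follows from the Gaussian Poincaré inequality, applied conditionally on $X$.

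For the first statement, let $Y=X+Z$. Its density is $e^{-V}$ with $V$ smooth and convex. Let $\pi_y$ be the law of $X$ given $Y=y$. Put $u(y)=\int F\,d\pi_y$ and $\ell_z(x)=\langle x,z\rangle$. Differentiating under the integral gives
$$\nabla^2V(y)=I-\operatorname{Cov}(\pi_y),\qquad\langle\nabla u(y),z\rangle=\operatorname{Cov}_{\pi_y}(F,\ell_z).$$
The measure $\pi_y$ is $1$-strongly log-concave, so its Poincaré constant is at most $1$. Thus $\nabla u$ is bounded, and the bilinear form
$$\mathcal B_y(f,f')=\int\langle\nabla f,\nabla f'\rangle\,d\pi_y-\operatorname{Cov}_{\pi_y}(f,f')$$
is positive semidefinite. It satisfies $\mathcal B_y(\ell_z,\ell_z)=z^\top\nabla^2V(y)z$. By Cauchy–Schwarz for this form,
$$\langle\nabla u(y),z\rangle=\int\langle\nabla F,z\rangle\,d\pi_y-\mathcal B_y(F,\ell_z)\le\|z\|+\sqrt{\mathcal B_y(F,F)}\sqrt{z^\top\nabla^2V(y)z}.$$
Theorem 3.1 yields $\tilde F\in\mathrm{Lip}$ with
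$$\mathbb E(u(Y)-\tilde F(Y))^2\le\mathbb E\,\mathcal B_Y(F,F)=\mathbb E|\nabla F(X)|^2-\mathbb E(F(X)-u(Y))^2 .$$
Since $F(X)-u(Y)$ is orthogonal to functions of $Y$, we conclude that
$$\mathbb E(F(X)-\tilde F(Y))^2\le\mathbb E|\nabla F(X)|^2\le\sigma(\Gamma)^2.\qquad∎$$

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.2

We use two known facts.

- **Matching duality** (Strassen, 1965). Let $A,B$ be compact and let $\mathcal R\subset A\times B$ be closed. The largest mass of a measure on $\mathcal R$ with marginals at most $\mu|_A$ and $\mu|_B$ equals the infimum of the total measure that must be deleted from $A$ and $B$ to leave no pair of $\mathcal R$.
- **Displacement convexity in normed spaces** (Ohta, 2009; Villani, 2009, concluding chapter). Let $\|\cdot\|'$ be a smooth, strongly convex norm. Any two bounded, compactly supported densities have a coupling minimizing $\mathbb E\|X_1-X_0\|'^2$ for which the differential entropy of $X_t=(1-t)X_0+tX_1$ is at least the corresponding convex combination of the endpoint entropies.

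Put $\kappa=\delta^2/250$. At a cost of $\delta/4$ in measure, assume that $A,B$ are compact. Suppose the lemma fails. Matching duality gives probability measures $\nu_0,\nu_1\le(2/\delta)\mu$, supported on $A$ and $B$, that can be coupled within distance $(1+\kappa)\epsilon$.

Choose a smooth, strongly convex norm with $\|\cdot\|\le\|\cdot\|'\le(1+\kappa)\|\cdot\|$, and take its optimal coupling. Since the potential of $\mu$ is convex,
$$\mathrm{KL}(X_t\,\|\,\mu)\le\log(2/\delta)\qquad(0\le t\le1).$$
Moreover, $\|X_1-X_0\|\ge\epsilon$ almost surely, and its mean is at most $(1+3\kappa)\epsilon$. So with probability at least $1/2$ it is at most $(1+6\kappa)\epsilon$. On this event the triangle inequality places $X_t$ in
$$S_t=\{x:|\mathrm{dist}(x,A)-t\epsilon|\le6\kappa\epsilon\}.$$
Data processing gives $\frac12\log(1/\mu(S_t))-\log2\le\log(2/\delta)$, so $\mu(S_t)\ge\delta^2/16$. The sets $S_t$ with $t\in13\kappa\mathbb Z\cap[0,1]$ are disjoint. Their total measure is at least $\delta^2/(208\kappa)>1$, a contradiction. ∎

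### B.2 Proof of Lemma 4.3

We first claim that
$$h(\alpha,\epsilon+t)\le h(\alpha+\delta,\epsilon)+\delta\qquad\text{for }0\le t\le\delta^3\sigma/250 .\tag{7}$$
We may assume $\alpha+\delta\le1$. If $\epsilon\ge\delta\sigma$, apply Lemma 4.2 to a set $E$ of measure at least $\alpha+\delta$ and the complement of $E_\epsilon$.

If $\epsilon<\delta\sigma$, take $w\in\mathcal C$ with $\operatorname{Var}\langle w,X\rangle=\sigma^2$. The density of $\langle w,X\rangle$ is log-concave, hence at most $1/\sigma$. A half space with normal $w$ therefore gives
$$h(\alpha,\epsilon+t)\le\alpha+2\delta\le h(\alpha+\delta,\epsilon)+\delta .$$
This proves (7).

Now let $q\in\mathcal Q$ satisfy $q(-s)\ge\alpha$. A corresponding $F$ has $\Pr[F\le0]\ge\alpha-\delta/2$ and $\Pr[F\le\epsilon]\le q(\epsilon+s)+\delta/2$. By (1), this gives the lower bound on $\hat h$.

Conversely, let $\Pr[F\le0]\ge\alpha+\delta/2$, and choose $q$ close to the law of $F(X)-2s$. Then $q(-s)\ge\alpha$ and $q(\epsilon+s)\le\Pr[F\le\epsilon+4s]+\delta/2$. Hence
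$$\hat h(\alpha,\epsilon)\le h(\alpha+\delta/2,\epsilon+4s)+\delta/2 .$$
Applying (7) with $\delta/2$ in place of $\delta$ finishes the proof. ∎

### B.3 Proof of Lemma 4.4

We construct a finite cover of the noisy distributions and select from it. Put $\delta'=\delta/100$ and $D=Cn/\delta$.

**Step 1: normalization.** Linear forms of a log-concave vector have comparable second and fourth moments. By Chebyshev's inequality, $Cn^2$ samples give, with probability $0.95$, an affine change of variables after which $|\mathbb EX|\le1$ and $I/4\preceq\Sigma\preceq I/2$. In these coordinates take $\Gamma=rI$.

Let $\mathcal L$ be the class of log-concave laws supported in $\{|x|\le D\}$ with covariance between $I/8$ and $I$. Conditioning on $|X|\le D$ changes the law by at most $\delta'$ in total variation. By the fourth moment bound, the conditioned law lies in $\mathcal L$.

For $X\sim\nu\in\mathcal L$ and $t\in[0,1]$, let $\rho^\nu_t$ be the density of $tX+\sqrt rG$. Its log-density relative to $\mathcal N(0,rI)$ is
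$$f_t^\nu(y)=\log\int\exp\big(t\langle x,y\rangle/r-t^2|x|^2/(2r)\big)\,d\nu(x).$$

**Step 2: derivative bounds.** Put $M=D^2/r$. Let $\mathcal A$ be the class of smooth functions with
$$|f(0)|\le M,\qquad\sup|\nabla^jf|\le M\,j!\,r^{-j/2}\quad(j\ge1).$$
We claim that $\mathcal A$ contains every $f_t^\nu$ and every label probability $y\mapsto\Pr[b=1\mid X+\sqrt rG=y]$.

Since $f_0^\nu=0$, assume $t>0$. The conditional law $\pi$ of $tX$ given $tX+\sqrt rG=y$ has Poincaré constant at most $r$. Replacing $y$ by $y+rz$ tilts $\pi$ by $e^{\langle z,x\rangle}$. As in Bizeul et al. (2026), we differentiate in the tilt. Let
$$A_j(x)=\nabla_z^j\Big|_{z=0}\frac{e^{\langle z,x\rangle}}{\int e^{\langle z,\cdot\rangle}d\pi}.$$
For $j\ge1$ this tensor has mean zero. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. Induction with the Poincaré inequality gives $\|\langle T,A_j\rangle\|_{L^2(\pi)}\le j!\,r^{j/2}|T|$. Therefore, for bounded scalar or vector valued $\varphi$,
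$$\big|\nabla_y^j\,\mathbb E[\varphi(tX)\mid y]\big|=r^{-j}\Big|\int\varphi\otimes A_j\,d\pi\Big|\le j!\,r^{-j/2}\sup|\varphi| .$$
This covers the label probabilities. It also covers $f_t^\nu$, because $\nabla f_t^\nu=\mathbb E[tX\mid y]/r$.

**Step 3: transport from a Gaussian.** Let $s_0\ge C\log^2n$. We claim that $\rho_t^\nu$ is the image of $\gamma_{2n}$ under a $C(D+\sqrt{s_0})$-Lipschitz map $T$, with $\|\nabla T\|_{\rm op}\le C\sqrt{s_0}$ outside a set of measure $Ce^{-cs_0}$.

Write $X=\bar x+\Sigma_\nu^{1/2}W$ with $W$ isotropic, so that $|W|\le6D$. Let $e^{-V_s}$ be the density of $W+\sqrt sG$, and let $C_s(y)$ be the conditional covariance of $W$ given $W+\sqrt sG=y$. Then
$$0\preceq\nabla^2V_s=I/s-C_s/s^2\preceq I/s .$$
Lemma 5.2 of Klartag & Lehec (2022), together with the $O(\log n)$ Poincaré bound of Klartag (2023), gives
$$\Pr\big[\|C_s(W+\sqrt sG)\|_{\rm op}>2\big]\le e^{-cs}\qquad(s\ge C\log^2n).\tag{8}$$

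For $R=72D^2+s_0$ we have $\nabla^2V_R\succeq I/(2R)$. By Caffarelli (2000), $e^{-V_R}$ is the image of $\gamma_n$ under a $\sqrt{2R}$-Lipschitz map $g\mapsto y_R$. Solve $dy_s/ds=\frac12\nabla V_s(y_s)$ backward from $R$ to $r$. The heat equation shows that $y_s$ has density $e^{-V_s}$. By Grönwall's inequality,
$$\Big\|\frac{\partial y_r}{\partial y_R}\Big\|_{\rm op}\le\exp\Big(-\frac12\int_r^R\lambda_{\min}(\nabla^2V_s(y_s))\,ds\Big)\le\min\Big\{1,\ C\sqrt{s_0/R}\;e^{\xi/2}\Big\},$$
where $\xi=\int_{s_0}^R\mathbf 1\{\|C_s(y_s)\|_{\rm op}>2\}\,ds/s$. By (8) and Markov's inequality, $\Pr[\xi>1]\le Ce^{-cs_0}$. The claim follows with
$$T(g,g')=t\bar x+t\Sigma_\nu^{1/2}y_r(g)+\sqrt r\,(I-t^2\Sigma_\nu)^{1/2}g' .$$

**Step 4: covering $\mathcal A$ under one measure.** Put $N=\lceil6D^2/r\rceil$ and $\zeta=\delta'^{3/2}/(5N)$. We claim that for each $\rho=\rho_t^\nu$, the class $\mathcal A$ splits into at most $S$ cells of $L^2(\rho)$-diameter at most $\zeta$, where $\log S\le\exp(CL^5/r)$.

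The numbers $D,M,1/\zeta$ are at most $e^{CL}$. For a large constant $C_0$, apply Step 3 with $s_0=C_0L^2$, and let $\Lambda=C\sqrt{s_0}$ be the resulting typical bound on $\nabla T$. Put
$$J=\lceil C_0L\rceil,\qquad d=\lceil4\Lambda^2J^2/r\rceil=O(L^4/r).$$
Let $\Pi$ be the projection in $L^2(\gamma_{2n})$ onto polynomials of degree at most $d$. To $f\in\mathcal A$ associate the vector
$$\Big((\sqrt r/J)^j\,\Pi(\nabla^jf\circ T)\Big)_{0\le j<J}.$$
These vectors lie in a ball of radius $e^{CL}$ in dimension at most $Jn^J(2n+1)^d$. Partition this ball into sets of diameter $\zeta/8$. The number of cells satisfies the stated bound.

For $f,f'$ in one cell, put $a_j=(\sqrt r/J)^j\|\nabla^j(f-f')\|_{L^2(\rho)}$. For $1\le j\le J$, the normalized tensor here is pointwise at most $2M$. Apply the Hermite inequality $\|(I-\Pi)\psi\|_{L^2}\le d^{-1/2}\|\nabla\psi\|_{L^2}$ to $\psi=\nabla^j(f-f')\circ T$. Separating the exceptional set of Step 3 gives, for $j<J$,
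$$a_j\le\frac\zeta8+\frac{a_{j+1}}2+CM(D+\sqrt{s_0})e^{-cs_0/2}\le\frac\zeta4+\frac{a_{j+1}}2 .$$
Hence $a_0\le\zeta/2+2^{1-J}M\le\zeta$.

**Step 5: covering the distributions.** Put $t_j=j/N$. Build a tree of subsets of $\mathcal L$, with root $\mathcal L$. At each node of depth $j<N$, choose a reference member $\nu_*$. Split the node according to the cell containing $f^\nu_{t_{j+1}}$, using the partition of Step 4 for $\rho^{\nu_*}_{t_{j+1}}$. There are at most $S^N$ leaves.

Let $\nu,\nu_N$ lie in one leaf, and let $\nu_0,\dots,\nu_{N-1}$ be the references of its ancestors. Take $X\sim\nu$ and $Y_j=t_jX+\sqrt rG$. Define the events
$$B_j=\big\{|f^\nu_{t_j}(Y_j)-f^{\nu_i}_{t_j}(Y_j)|>\delta'\text{ for some }i\in\{j,\dots,N\}\big\}.$$
Then $B_0$ is empty. The event $\Omega=\{\sqrt r|G|\le D\}$ has probability at least $1-\delta'$. On $\Omega$, for every $\nu'\in\mathcal L$, the function
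$$t\mapsto\log\rho_t^{\nu'}(tX+\sqrt rG)=\mathrm{const}+\log\int e^{-|\sqrt rG+t(X-x)|^2/(2r)}d\nu'(x)$$
is $6D^2/r$-Lipschitz. It therefore changes by at most $1$ per step. On $\Omega\setminus B_j$ it follows that
$$\rho^\nu_{t_{j+1}}(Y_{j+1})\le e^3\rho^{\nu_j}_{t_{j+1}}(Y_{j+1}).$$
For $i\ge j+1$, the measures $\nu$ and $\nu_i$ lie in the same node of depth $j+1$. Changing measure to $\rho^{\nu_j}_{t_{j+1}}$ and applying Chebyshev's inequality gives
$$\Pr[\Omega\cap B_{j+1}\setminus B_j]\le e^3N\zeta^2/\delta'^2\le\delta'/N .$$
Summing gives $\Pr[B_N]\le2\delta'$. Consequently
$$d_{\rm TV}(\rho_1^\nu,\rho_1^{\nu_N})=\mathbb E\big(1-\rho_1^{\nu_N}(Y_N)/\rho_1^\nu(Y_N)\big)_+\le3\delta' .$$

Fix one $\nu_N$ in each leaf. Split the labeled distributions over that leaf once more, by the cell containing their label probability under $\rho_1^{\nu_N}$. This gives a $7\delta'$-cover of the noisy labeled laws, of size at most $S^{N+1}$.

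**Step 6: selection.** Add independent noise to fresh samples and apply the minimum distance estimate (Devroye & Lugosi, 2001) to this cover. With $C\delta^{-2}(N+1)\log(2S)$ samples and probability $0.95$, its error is at most three times the best error in the cover, plus $\delta/2$. This is at most $24\delta'+\delta/2\le\delta$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.5

Apply Lemma 4.4 with a constant label, accuracy $\delta/4$ and $r=c\delta^7$. Its success event does not depend on the norm. Given a norm, let $\mathcal Q$ consist of the laws under $\hat p$ of all functions in $\mathrm{Lip}$, and put $s=2\sigma(\Gamma)/\sqrt\delta$.

By Chebyshev's inequality, any pair satisfying (3) differs by more than $s$ with probability at most $\delta/4$. The two directions of Theorem 3.2 therefore show that $\mathcal Q$ is an $(s,\delta/2)$-model. Since $s\le4\sigma\sqrt{r/\delta}\le\delta^3\sigma/8000$, Lemma 4.3 applies. ∎

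### C.2 Proof of Theorem 4.6

Change variables and scale the norm so that $\Sigma_0=I$ and $\sigma(I)=1$. Then $\mathcal C$ lies in the Euclidean unit ball and $\sigma\ge1/K$. Put
$$s=\frac{\delta^3}{8000K},\qquad\tau=\frac{s\sqrt\delta}{12},\qquad k=\lceil2\tau^{-4}\rceil,\qquad M=\frac{C^k}{\tau^2}.$$
Add noise to the data to obtain samples $Y_i$ of $Y=X+\tau G$. Let $d_{\mathcal C}$ denote Euclidean distance to $\mathcal C$. For a polynomial $P$ of degree at most $k$, define
$$\Delta(P)^2=\mathbb E\,d_{\mathcal C}(\nabla P(Y))^2,\qquad\hat\Delta(P)^2=\frac1m\sum_i\min\{d_{\mathcal C}(\nabla P(Y_i))^2,M\}.$$
Let $\mathcal Q$ consist of the empirical laws of those $P$ with $\hat\Delta(P)\le2\tau$.

**Uniform convergence.** Put $N=(n+1)^k$, which bounds the dimension of the polynomial space. Suppose $\Delta(P)\le3\tau$, so that $\|\nabla P\|_{L^2}\le2$. The reverse Hölder inequality for polynomials of log-concave vectors (Bourgain, 1991) gives $\mathbb E|\nabla P(Y)|^4\le C^k$. Truncation at $M$ thus changes $\Delta(P)^2$ by at most $\tau^2$.

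The function $\min\{d_{\mathcal C}^2,M\}$ is $2\sqrt M$-Lipschitz. By symmetrization and Gaussian comparison, the expected uniform deviation of its empirical mean over these $P$ is at most
$$\frac{C\sqrt M}m\,\mathbb E\sup_{\|\nabla P\|_{L^2}\le2}\sum_i\langle G_i,\nabla P(Y_i)\rangle\le C\sqrt{MN/m}.$$
The last step follows by expanding $\nabla P$ in an orthonormal basis. Take $m=CMN/\tau^4=n^{O(k)}$. With probability $0.95$, we have $|\hat\Delta^2-\Delta^2|\le2\tau^2$ whenever $\Delta\le3\tau$.

Both $\Delta(tP)$ and $\hat\Delta(tP)$ are continuous and nondecreasing in $t\ge0$, since $0\in\mathcal C$. Scaling down any $P$ with $\Delta(P)>3\tau$ therefore shows that, for all $P$,
$$\Delta(P)\le\tau\ \Longrightarrow\ \hat\Delta(P)\le2\tau\ \Longrightarrow\ \Delta(P)\le3\tau .$$
By the VC inequality, with probability $0.95$, all empirical distribution functions of polynomials of degree at most $k$ are also within $\delta/4$ of the true ones.

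**Every Lipschitz function is represented.** Let $F\in\mathrm{Lip}$ and $Y'=Y+\tau G'$. Theorem 3.2 gives $\tilde F\in\mathrm{Lip}$ with $\|F(X)-\tilde F(Y')\|_{L^2}\le\sqrt2\tau$.

Theorem 1.1 of Bizeul & Klartag (2026) states that, under a $1$-strongly log-concave law, the squared $L^2$ distance from $f$ to the polynomials of degree at most $k$ is at most $\mathbb E|\nabla f|^2/(k+1)$. The vector $Y'$ is $\frac12$-strongly log-concave. By scaling, some such polynomial $Q$ has $\|(Q-\tilde F)(Y')\|_{L^2}\le\tau^2$.

Put $P(y)=\mathbb EQ(y+\tau G')$. Jensen's inequality gives $\|P(Y)-F(X)\|_{L^2}\le2\tau$. Gaussian integration by parts gives
$$\nabla P(y)=\mathbb E\nabla\tilde F(y+\tau G')+\tau^{-1}\mathbb E\big[(Q-\tilde F)(y+\tau G')\,G'\big].$$
The first term lies in $\mathcal C$. By Bessel's inequality, the second has $L^2$ norm at most $\tau$. Thus $\Delta(P)\le\tau$, and $P$ is accepted.

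**Every accepted polynomial is close to a Lipschitz function.** Suppose $\Delta(P)\le3\tau$. The potential of $Y$ is smooth, with Hessian at least $I/2$. Hence (2) holds for $u=P$ with $a=\sqrt2\,d_{\mathcal C}(\nabla P)$. Theorem 3.1, followed by the converse part of Theorem 3.2, gives $F\in\mathrm{Lip}$ with
$$\|P(Y)-F(X)\|_{L^2}\le3\sqrt2\tau+\tau\le6\tau .$$

Since $36\tau^2/s^2=\delta/4$, the family $\mathcal Q$ is an $(s,\delta/2)$-model. Lemma 4.3 and $k=O(K^4\delta^{-14})$ complete the proof. ∎

### C.3 Proof of Theorem 6.1

Put $s=\delta^2\epsilon/3000$. Apply Lemma 4.4 with accuracy $\delta/10$ and $r=c\delta^5/U^2$, so that $\sigma(\Gamma)^2/s^2\le\delta/10$. Choose $\hat F\in\mathrm{Lip}$ maximizing $\hat p\{b\hat F(y)\ge\epsilon+2s\}$ up to $\delta/10$. Output the sign of $\bar F=\mathbb E\hat F(\cdot+Z)$.

Let $f$ be any classifier. Let $A_\pm$ be the set of points whose whole $\epsilon$-ball is classified as $\pm1$. These sets are at distance at least $2\epsilon$, and $\Pr[X\in A_b]=1-R_\epsilon(f)$. By Lemma 4.2, deleting measure $\delta/2$ leaves sets $A'_\pm$ at distance at least $2(\epsilon+3s)$. Hence
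$$F=\min\{\mathrm{dist}(\cdot,A'_-),\,2(\epsilon+3s)\}-(\epsilon+3s)$$
satisfies $\Pr[bF(X)\ge\epsilon+3s]\ge1-R_\epsilon(f)-\delta/2$.

Now pass from $F$ to $\tilde F$ by Theorem 3.2, from the true noisy law to $\hat p$, from $\tilde F$ to $\hat F$, back to the true noisy law, and from $\hat F$ to $\bar F$. Each of these five steps loses probability at most $\delta/10$. The first and last each reduce the margin by $s$. Therefore
$$\Pr[b\bar F(X)\ge\epsilon+s]\ge1-R_\epsilon(f)-\delta .$$
Since $\bar F\in\mathrm{Lip}$, on this event its sign equals $b$ throughout the $\epsilon$-ball around $X$. ∎

## D Proof of Theorem 5.1

**A random perturbation.** Let $k\le d$ be odd and put $N=\binom dk$. For $w\in\mathbb R^d$, let $\chi(w)$ be the unit vector with entries $N^{-1/2}\prod_{i\in S}\operatorname{sign}(w_i)$, over sets $S$ of size $k$. For $\xi\sim\gamma_N$ and $\lambda=1/(10k)$, define
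$$\varphi_\xi(w)=\mathbb E_G\sin\big\langle\xi,\chi(\sqrt{1-\lambda^2}\,w+\lambda G)\big\rangle .$$
This function is odd in $w$ and in $\xi$. Differentiating the Gaussian kernel gives
$$|\varphi_\xi|\le1,\qquad|\nabla\varphi_\xi|\le10k,\qquad\|\nabla^2\varphi_\xi\|_{\rm op}\le200k^2 .$$
Since $\mathbb E\chi\chi^\top=I/N$, the map $\xi\mapsto\varphi_\xi\in L^2(\gamma_d)$ is $N^{-1/2}$-Lipschitz.

Let $W_1,W_2$ be standard Gaussian vectors with correlation $1-\lambda^2$, and put $\varrho=\langle\chi(W_1),\chi(W_2)\rangle$. Then
$$\mathbb E\varrho=\big(1-\tfrac2\pi\arccos(1-\lambda^2)\big)^k\ge(1-\lambda)^k\ge0.9 .$$
It follows that $\mathbb E_\xi\|\varphi_\xi\|_{L^2}^2=e^{-1}\mathbb E\sinh\varrho\ge0.3$. For $N\ge C$, Gaussian concentration gives $\|\varphi_\xi\|_{L^2}^2\ge0.1$ with probability at least $0.99$. Call such $\xi$ *good*.

Let $\psi_\xi$ be either $\varphi_\xi(w)$ or $\cos(x_0)\varphi_\xi(w)$, and put $\eta=c/k^2$. Then $(1+\eta\psi_\xi)\gamma$ is a probability measure whose potential has Hessian between $I/2$ and $2I$. Compare $m$ samples from this measure, averaged over $\xi$, with $m$ Gaussian samples. The usual second moment calculation gives
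$$1+D_{\chi^2}=\mathbb E_{\xi,\xi'}\big(1+\eta^2\langle\psi_\xi,\psi_{\xi'}\rangle\big)^m\le\mathbb E\,e^{m\eta^2\langle\psi_\xi,\psi_{\xi'}\rangle}\le e^{m^2/(2N)}.\tag{9}$$
The last step holds because, for fixed $\xi'$, the inner product has mean zero and is $N^{-1/2}$-Lipschitz in $\xi$. For $m\le\sqrt N/10$, the two sample distributions are within $0.1$ in total variation.

**Part (a).** Take $d=n-1$ and $\psi_\xi=\cos(x_0)\varphi_\xi(w)$, with $\xi$ good. Since $\varphi_\xi$ has mean zero, Taylor expansion gives
$$\mu\{x_0-\beta\varphi_\xi(w)\le t\}=\Phi(t)+\beta\eta\cos(t)\Phi'(t)\|\varphi_\xi\|_{L^2}^2+O(\beta^2).$$
The function $x_0-\beta\varphi_\xi(w)$ is $\sqrt{1+100\beta^2k^2}$-Lipschitz. Take $\beta=c'\eta/k^2$ with $c'$ small. The set $E=\{x_0\le\beta\varphi_\xi(w)\}$ then satisfies
$$\mu(E)\ge\tfrac12+ck^{-6},\qquad\mu(E_\pi)\le\Phi(\pi)-ck^{-6}.$$
For $\gamma_n$, Gaussian isoperimetry gives $h(\frac12-\delta,\pi)\ge\Phi(\pi)-C\delta$.

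Let $k$ be the largest odd integer below a small multiple of $\delta^{-1/6}$. The value $\hat h(\frac12,\pi)$ of a $\delta$-accurate estimator then distinguishes $\mu$ from $\gamma_n$. By (9) and $k\le\sqrt n$, this requires
$$m>\tfrac1{10}\tbinom{n-1}k^{1/2}\ge n^{c\delta^{-1/6}}.$$

**Part (b).** Take an odd $k\asymp n^{1/8}$, and put $d=2k$ and $J=\lfloor n/d\rfloor$. Let $\mu_\pm\in\mathcal S$ be the product of $J$ copies of $(1\pm\eta\varphi_\xi)\gamma_d$, with any remaining coordinates Gaussian. Let $\mu$ be their equal mixture.

Writing $x^{(j)}$ for the blocks, the function
$$F(x)=\frac1{10k\sqrt J}\sum_{j\le J}\varphi_\xi(x^{(j)})$$
is $1$-Lipschitz. Under $\mu_\pm$ it has variance at most $1$ and mean $\pm a$. For good $\xi$, we have $a\ge c\sqrt J/k^3\ge cn^{1/16}$. For large $n$, the set $\{F\le-a/2\}$ therefore has $\mu$-measure at least $0.49$, and its $3$-expansion has measure at most $0.51$.

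A $0.1$-accurate estimator thus has $\hat h(\frac13,3)\le0.61$ for $\mu$. For $\gamma_n$, it has $\hat h(\frac13,3)\ge0.85$.

Condition on which component produced each sample. These signs cancel in the second moment, so (9) applies with $mJ$ in place of $m$. Distinguishing the two cases requires $mJ>\frac1{10}\binom{2k}k^{1/2}$, which gives $m\ge\exp(cn^{1/8})$. ∎
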